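# When Data Augmentation Has Equivariant Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of weight averaging under data augmentation expands the loss around a minimum that is assumed to be equivariant. For a non-convex network it is not even clear that equivariant parameters are competitive, since they occupy only a fraction $1/|G|$ of the dimensions. We study this question for finite groups, deep networks of fixed width and high-dimensional inputs with a Gaussian background, at any fixed ratio of samples to dimension. We prove that the least augmented loss of a network whose group orbit has prescribed inner products equals, in the limit, the least average loss of $|G|$ unrelated networks with the same inner products on $|G|$ times as many independent samples. Symmetry breaking can therefore lower the loss only through an optimization problem in finitely many variables. If that problem has a symmetric solution, as it always does for random labels, exactly equivariant networks attain the limiting global minimum. We also give a criterion for all near-minimizers to be nearly equivariant. Neither convexity nor replica symmetry is assumed.

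## 1 Introduction

A symmetry of a learning task can be built into the network, by restricting the weights to an equivariant subspace $\mathcal E$, or into the data, by training on transformed copies of each example. The second option leaves the architecture free, but its predictions are guaranteed to be equivariant only on average over training runs [2, 3].

Huang, Flinth and Gerken [1] ask whether stochastic weight averaging (SWA) along one run can replace this average over runs. They expand the augmented loss around a minimum, which they assume to lie in $\mathcal E$. Their theory of SWA is conditional on this assumption.

The assumption does not follow from symmetry. The group average of a minimizer of a convex invariant loss is again a minimizer, but this fails already for $(\theta^2-1)^2$. In neural networks, equivariant stationary points can be unstable under augmented training [4]. Moreover, the unconstrained network has about $|G|$ times as many parameters with which to fit the same labels.

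In this work we determine what these additional parameters can achieve at the global optimum. We let the input dimension and the sample size grow proportionally. In this regime overfitting lowers the loss by an amount of order one, and the landscape can have many distant minima.

The main obstacle is that a lower bound on the augmented loss must hold for every way of breaking the symmetry. We overcome it by writing augmented training as a spin glass whose disorder is twisted by a representation of $G$, and proving that the twist does not change the limiting free energy.

The main contributions are the following.

- We prove a variational formula for twisted spherical perceptrons with non-convex potentials, and show that its value does not depend on the twist (Theorem 4.7).
- We deduce that the orbit of one network on augmented data reaches the same loss as $|G|$ unrelated networks in the same relative position on independent data (Theorem 4.8). This covers ReLU networks of any fixed depth with the cross-entropy loss.
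- We show that equivariance costs no training loss once finitely many summary parameters are symmetric (Theorem 4.9). We then give a uniqueness condition under which all near-minimizers are close to equivariant networks (Corollary 4.10).

## 2 Related Work

**Equivariance and data augmentation.** Nordenfors, Ohlsson and Flinth [4] showed that augmented and equivariant training have the same stationary points in $\mathcal E$, with possibly different stability. Global optimality of symmetric solutions is known where convexity is available, as for mean-field networks [5] and linear classifiers [6], and for deep linear networks [7]. Waber et al. [8] compare weight sharing with augmentation under online SGD. These results do not compare global minima of nonlinear networks of finite width.

**Ensembles and weight averaging.** Ensembles trained with augmentation are equivariant in the mean [2, 3]. At infinite width, this mean agrees with that of a group convolutional network [9]. The analysis of SWA in [1] is local to an equivariant minimum. Our subject is the status of that minimum in the whole landscape.

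**Perceptrons and spin glasses.** The formula in Theorem 4.7 is the one predicted by the replica method [10, 11], and its entropy term is a matrix version of the Crisanti–Sommers functional [12]. Our upper bound uses Mourrat's contact point method [13]. Our lower bound uses the Aizenman–Sims–Starr scheme [14]. Both rest on Panchenko's structure theorems [15, 16, 17].

To our recollection, these two methods have also been combined in recent preprints on multi-species models and on scalar perceptrons. We therefore claim no priority for the formula in the untwisted case. Deriving uniqueness or symmetry of an optimizer from differentiability of the free energy is an idea from work on convex spin glasses [18, 19]. The contribution here is the twisted model, the independence of the twist, and the consequences for augmentation.

## 3 Problem Setting

**Dataset and data augmentation.** Let $G$ be a finite group. An input $x=(u,z)$ consists of a signal $u$, in a fixed Euclidean space on which $G$ acts orthogonally, and a background $z\in\mathbb R^{d\times G}$. The group acts on the background by
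$$(\rho(g)z)_{j,g'}=z_{j,g^{-1}g'}.$$
Let $y$ be the label, and write $\xi=(u,y)$ and $g\xi=(gu,y)$. The law of $\xi$ is $G$-invariant, does not depend on $d$, and satisfies $\mathbb E|u|^2<\infty$. The background is standard Gaussian and independent of $\xi$. We draw $n$ independent examples and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.

This includes standard Gaussian images whose pixels are permuted freely, for instance by quarter turns of an even grid. The label may be any invariant, possibly random, function of finitely many linear features.

**Network.** The network $\mathcal N_\theta$ is a multilayer perceptron of fixed depth and fixed hidden widths. Its first hidden layer has $m$ units. We write $\theta=(W,v)$, where $W\in\mathbb R^{m\times d|G|}$ holds the first-layer weights applied to $z$. The vector $v$, of fixed dimension, holds all other parameters, including the weights applied to $u$.

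**Loss function.** The loss on one example has the form $\ell(Wz,v;\xi)$. For $v,v'$ in any bounded set we assume
$$
\begin{aligned}
0\le \ell(h,v;\xi)&\le C(1+|h|+|u|),\\
|\ell(h,v;\xi)-\ell(h',v';\xi)|&\le C|h-h'|+C(1+|h|+|u|)\,|v-v'|.
\end{aligned}\tag{1}
$$
This holds for the cross-entropy loss with any Lipschitz activation. With weight decay $\lambda>0$, define
$$
L^{\rm aug}(\theta)=\frac1{n|G|}\sum_{i\le n}\sum_{g\in G}\ell(W\rho(g)z_i,v;g\xi_i)+\lambda\|\theta\|^2,
$$
$$
L^{\rm iid}(\theta)=\frac1{n|G|}\sum_{i\le n|G|}\ell(Wz_i,v;\xi_i)+\lambda\|\theta\|^2 .
$$
The second loss uses $n|G|$ independent examples and no augmentation.

**Group action on the parameter space.** Let $g\cdot\theta$ be obtained by composing the first layer with the action of $g^{-1}$ on the input. Let $\Gamma$ be the group of permutations of hidden units within layers. The two actions are orthogonal and commute.

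A *hidden representation* is a homomorphism $\gamma:G\to\Gamma$. It defines an action $\bar g\theta=\gamma(g)(g\cdot\theta)$. If $\pi$ is the first-layer component of $\gamma$, then
$$
\bar g(W,v)=(\pi(g)W\rho(g)^{-1},\bar gv),\qquad \ell(\pi(g)h,\bar gv;g\xi)=\ell(h,v;\xi).\tag{2}
$$
The fixed points form the space $\mathcal E$ of layerwise equivariant networks. On $\mathcal E$, the function $L^{\rm aug}$ is the training loss of the equivariant architecture on the original $n$ examples.

**Summaries and shapes.** The *summary* of $\theta$ is $(v,WW^\top)$. It determines the test loss. A summary $(v,Q)$ is *symmetric* if $\bar gv=v$ and $\pi(g)Q\pi(g)^\top=Q$ for all $g$. This imposes a bounded number of conditions, whereas $\theta\in\mathcal E$ imposes at least $md(|G|-1)$.

The *shape* of a tuple $(\theta_g)_{g\in G}$ consists of the vectors $v_g$ and the matrices $W_gW_{g'}^\top$. The *orbit shape* of $\theta$ is the shape of $(\bar g^{-1}\theta)_{g\in G}$.

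## 4 Theoretical Results

Constants $C$ do not depend on $d$. We repeatedly use a standard consequence of Gaussian interpolation: changing the covariance of a Gaussian Hamiltonian uniformly by at most $\varepsilon$ changes the expected log partition function by at most $\varepsilon$.

### 4.1 Augmentation as a twisted perceptron

The pre-activations $(W\rho(g)z)_{g\in G}$ form a Gaussian vector whose covariance commutes with a representation of $G$. We study this structure abstractly and return to networks in Section 4.6.

Let $\Pi$ be an orthogonal representation of $G$ on $\mathbb R^M$, called the *twist*. Let $\mathcal A$ be the algebra of matrices commuting with it. The orthogonal projection onto $\mathcal A$ is
$$\mathcal P(A)=|G|^{-1}\sum_g\Pi(g)A\Pi(g)^\top.$$
Matrices act on $w=(w_1,\dots,w_d)\in(\mathbb R^M)^d$ coordinatewise. For independent standard Gaussians $z_{j,g}$, put $B_j=|G|^{-1/2}\sum_gz_{j,g}\Pi(g)$, and define the field and the overlap by
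$$
X(w)=\frac1{\sqrt d}\sum_jB_jw_j,\qquad R(w,w')=\mathcal P\Big(\frac1d\sum_jw_jw_j'^\top\Big).
$$
Then $\mathbb EX(w)X(w')^\top=R(w,w')$, and $X(Aw)=AX(w)$ for $A\in\mathcal A$. For independent copies $X_i$, the norm bound for Gaussian matrices gives
$$
\sup_{|w|^2\le Md}\ \sum_{i\le n}|X_i(w)|^2\le C(n+d),\tag{3}
$$
both in expectation and with probability tending to one.

Let $\Omega_d=\{w:R(w,w)=I\}$. Let $\mathcal U_d$ be the group of orthogonal maps of $(\mathbb R^M)^d$ that commute with $\mathcal A$.

**Lemma 4.1.** *Let $d>M$.*

*(a) The group $\mathcal U_d$ preserves $R$ and acts transitively on $\Omega_d$. We write $\mu_d$ for the invariant probability measure. For positive semidefinite $Q\in\mathcal A$, we have $\{w:R(w,w)=Q\}=Q^{1/2}\Omega_d$.*

*(b) Let $T=(d^{-1}\sum_jB_jB_j^\top)^{-1/2}$. Then $T\to I$ in probability, and almost surely some $U\in\mathcal U_d$ satisfies $(Uw)_d=TX(w)$ for all $w$. In particular, the law of $w_d$ under $\mu_d$ tends to $N(0,I)$.*

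*(c) Under $\mu_d$, put $e=w_d$ and $A_e=(I-\mathcal P(ee^\top)/d)^{1/2}$. Then*
$$w=A_ew^0+(0,\dots,0,e),\qquad w^0=\big(\sqrt{d/(d-1)}\,w',0\big),$$
*where $w'$ has law $\mu_{d-1}$ and is independent of $e$.*

*Proof.* For $A\in\mathcal A$ we have $d\operatorname{tr}(A^\top R(w,w'))=\langle w,Aw'\rangle$, so $\mathcal U_d$ preserves $R$. The algebra $\mathcal A$ is closed under transposition, so its modules are semisimple. Hence every $\mathcal A$-linear isometry between submodules extends to an element of $\mathcal U_d$. Indeed, the orthogonal complements are isomorphic, and polar decomposition makes an isomorphism isometric.

For $w,\tilde w\in\Omega_d$, extending $Aw\mapsto A\tilde w$ proves transitivity. The description of the level sets is clear for invertible $Q$. It follows in general because configurations with invertible self-overlap are dense and $\Omega_d$ is compact.

In (b), the $B_j$ are almost surely invertible and $\mathbb EB_jB_j^\top=I$, so $T\to I$. The adjoint of $w\mapsto TX(w)$ is an $\mathcal A$-linear isometric embedding of $\mathbb R^M$. Extending its inverse, regarded as a map onto the last coordinate, gives $U$.

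In (c), the constraint $R(w,w)=I$ says that $w'\in\Omega_{d-1}$. The conditional law of $w'$ given $e$ is $\mathcal U_{d-1}$-invariant, so it is $\mu_{d-1}$. ∎

A *potential* is a function $\varphi(h,\xi)$ that is smooth in $h\in\mathbb R^M$ and uniformly bounded together with its first two derivatives. It is *$\Pi$-invariant* if, for each $g$, the random functions $\varphi(\Pi(g)\,\cdot\,,\xi)$ and $\varphi(\cdot\,,\xi)$ have the same law. We will compute the free energy of $\sum_i\varphi(X_i(w),\xi_i)$ on $\Omega_d$.

### 4.2 Cascades and overlaps

A *path* is a nondecreasing map from $[0,1)$ to the positive semidefinite $M\times M$ matrices. It is *invariant* if it takes values in $\mathcal A$. We write $(p,q)=\int_0^1\operatorname{tr}(pq)$, and $\|q\|_1$ for the integral of the trace norm.

Put $\zeta_l=l/(k+1)$. A *$k$-step path* takes a constant value $q_l$ on $[\zeta_l,\zeta_{l+1})$ for $l=0,\dots,k$. For a path $q\preceq I$, its averages over these intervals form a $k$-step path $q^{[k]}$. By monotonicity,
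$$\|q-q^{[k]}\|_1\le M/(k+1).\tag{4}$$

Let $(\nu_\tau)_{\tau\in\mathbb N^k}$ be the weights of the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$. Let $\tau\wedge\tau'$ be the depth of the last common ancestor of two leaves. Attach independent marks to the vertices, identically distributed at each depth. Let $H_\tau$ be a fixed function of the marks between the root and $\tau$. We use the following standard facts [15, Chapters 2 and 4].

- **(C1)** We have $\mathbb E\log\sum_\tau\nu_\tau e^{H_\tau}=\mathbb EH^{(0)}$, where $H^{(k)}=H$ and $H^{(l-1)}=\zeta_l^{-1}\log\mathbb E_le^{\zeta_lH^{(l)}}$. Here $\mathbb E_l$ integrates the mark at depth $l$. By monotone convergence this holds whenever the recursion is finite. The value is additive over functions of independent marks, and unchanged when levels without marks are inserted.
- **(C2)** Given the root mark, the variance of $\log\sum_\tau\nu_\tau e^{H_\tau}$ is bounded in terms of $k$ alone. For two leaves drawn with weights proportional to $\nu_\tau e^{H_\tau}$, the averaged law of $\tau\wedge\tau'$ is uniform on $\{0,\dots,k\}$.

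For a $k$-step path $q$, let $Z^q_\tau\in\mathbb R^M$ be centered Gaussian with covariance $q_{\tau\wedge\tau'}$. If $q\preceq I$, define
$$
\mathcal F_\varphi(q)=\mathbb E\log\sum_\tau\nu_\tau\,\mathbb E_{z}\exp\varphi\big(Z^q_\tau+(I-q_k)^{1/2}z,\ \xi\big),\qquad z\sim N(0,I).
$$
If $q_k\prec I$, put $q_{k+1}=I$ and $D_l=\sum_{j=l}^{k+1}\zeta_j(q_j-q_{j-1})$, and define
$$
2S(q)=\operatorname{tr}(D_1^{-1}q_0)+\log\det D_{k+1}+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{\det D_l}{\det D_{l+1}}.\tag{5}
$$
Neither quantity changes when the partition is refined.

**Lemma 4.2.** *For $k$-step paths $q,q'\preceq I$, there is a $k$-step path $\hat p$ with $\operatorname{tr}\hat p\le\|\nabla\varphi\|_\infty^2$ such that*
$$\mathcal F_\varphi(q')-\mathcal F_\varphi(q)=\tfrac12(\hat p,q-q').$$
*In particular, $\mathcal F_\varphi$ is Lipschitz for $\|\cdot\|_1$ and extends to all paths $q\preceq I$.*

*Proof.* Put $\varphi_{k+1}=\varphi$ and $q_{k+1}=I$. Given $\xi$, define
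$$\varphi_{l-1}(h)=\zeta_l^{-1}\log\mathbb E_z\exp\zeta_l\varphi_l\big(h+(q_l-q_{l-1})^{1/2}z\big).$$
By (C1), $\mathcal F_\varphi(q)=\mathbb E\varphi_0(Z_0)$ with $Z_0\sim N(0,q_0)$. Continue $Z_0$ by Gaussian steps of covariance $q_l-q_{l-1}$, tilted by $\exp\zeta_l(\varphi_l(Z_l)-\varphi_{l-1}(Z_{l-1}))$.

Differentiating the recursion once shows that $V_l=\nabla\varphi_l(Z_l)$ is a martingale. Differentiating twice gives
$$
\mathbb E[\nabla^2\varphi_l+\zeta_{l+1}V_lV_l^\top]=\mathbb E[\nabla^2\varphi_{l+1}+\zeta_{l+1}V_{l+1}V_{l+1}^\top].
$$
By the heat equation, the derivative of $\mathcal F_\varphi$ in the covariance of step $l$ is $\frac12\mathbb E[\nabla^2\varphi_l+\zeta_lV_lV_l^\top]$. Thus its derivative in $q_l$ is $-\frac12(\zeta_{l+1}-\zeta_l)\mathbb EV_lV_l^\top$. The matrices $\mathbb EV_lV_l^\top$ increase with $l$. Averaging them along the segment from $q$ to $q'$ gives $\hat p$. ∎

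We now enlarge the model by a cascade field and a small perturbation. For two configurations $(w,\tau)$ and $(w',\tau')$, let $\mathbf R$ be the block-diagonal matrix
$$\mathbf R=R(w,w')\oplus(\tau\wedge\tau')/k.$$
It is a matrix-valued covariance kernel. It equals $I$ for identical configurations, so its norm is at most one.

Choose integers $1\le n_j\le j$ and unit vectors $a_j\in(\mathbb R^{M+1})^{\otimes n_j}$ that are dense in the unit sphere of every tensor power. Let $H_j$ be independent centered Gaussian processes with covariances $K_j=a_j^\top\mathbf R^{\otimes n_j}a_j$. For an invariant $k$-step path $p$, let $Y_p$ be centered Gaussian with covariance $\operatorname{tr}(p_{\tau\wedge\tau'}R(w,w'))$. With all ingredients independent, set
$$
H(w,\tau)=\sum_{i\le\operatorname{Poi}(tN)}\varphi(X_i(w),\xi_i)+\sqrt N\,Y_p-\frac N2\operatorname{tr}p_k+N^{3/8}\sum_{j\ge1}2^{-j}c_jH_j,
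$$
$$
F_{N,d}(t,p,c)=\mathbb E\log\sum_\tau\nu_\tau\int e^{H}\,d\mu_d,\qquad f_d(p)=\frac1dF_{d,d}(\alpha,p,0).
$$
For bounded $c$, the perturbation changes $F_{N,d}$ by $O(N^{3/4})$. Each $K_j$ is a sum of positive definite kernels in $w$ multiplied by powers of $\tau\wedge\tau'$. So $H$ is built from marks on the tree, and (C1) and (C2) apply.

We write $\langle\cdot\rangle$ for the Gibbs average when $N=d$, with $(w,\tau)$ and $(w',\tau')$ independent samples. Let $\Delta_j$ be the symmetric second difference of $F_{d,d}$ in $c_j$ with step $d^{-1/8}$. It is nonnegative by convexity.

**Lemma 4.3.** *Fix $k$. Along a sequence $d\to\infty$, let $(t,p)$ stay bounded, let $c\in[1,2]^{\mathbb N}$, and suppose $\Delta_j=o(d^{5/8})$ for every $j$. Then there are a subsequence and an invariant path $q\preceq I$ such that*
$$\mathbb E\langle\operatorname{tr}(p'_{\tau\wedge\tau'}R(w,w'))\rangle\to(p',q),$$
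$$
\mathbb E\log\Big\langle\exp\Big(\sum_{i\le J}\psi(X_i',\xi_i')+Y'_{p'}-\tfrac12\operatorname{tr}p'_k\Big)\Big\rangle\to J\mathcal F_\psi(q)-\tfrac12(p',q).
$$
*Here $\psi$ is any potential, $J\ge0$ any integer and $p'$ any invariant $k$-step path. The variables $X_i',\xi_i',Y'_{p'}$ are fresh independent copies.*

*Proof.* See Appendix A. ∎

### 4.3 An upper bound on the free energy

We start with the model without samples.

**Lemma 4.4.** *Let $q$ be a $k$-step path with $q_k\prec I$, not necessarily invariant. Uniformly over bounded sets of invariant $k$-step paths $p$,*
$$d^{-1}F_{d,d}(0,p,0)\le S(q)-\tfrac12(p,q)+o(1).$$

*Proof.* See Appendix B. ∎

**Proposition 4.5.** *For every invariant step path $p^0$ and every step path $q\prec I$,*
$$\limsup_d f_d(p^0)\le\alpha\mathcal F_\varphi(\mathcal Pq)+S(q)-\tfrac12(p^0,q).$$

*Proof.* Regard both paths as $k$-step paths, where $k$ can be made arbitrarily large by refinement. Fix $\delta>0$ and put
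$$\varepsilon=(1+\|\nabla\varphi\|_\infty^2)\Big(\delta+\frac M{k+1}\Big).$$
For $t\in[0,\alpha]$, invariant $k$-step paths $p$ and $c\in[1,2]^{\mathbb N}$, define
$$
\begin{aligned}
\Theta_d(t,p,c)={}&\frac1dF_{d,d}(t,p,c)-t\big(\mathcal F_\varphi(\mathcal Pq)+\varepsilon\big)+\tfrac12(p,q)-\delta(p,I)\\
&-8d^{-1/4}\sum_j4^{-j}(c_j-\tfrac32)^2 .
\end{aligned}
$$
It suffices to prove $\limsup_d\Theta_d(\alpha,p^0,c)\le S(q)$ for one $c$, and then let $\delta\to0$ and $k\to\infty$. Suppose instead that this value exceeds $S(q)$ by a fixed amount along a subsequence.

Maximize $\Theta_d$ over the compact set on which $(p,I)\le L$. By Lemma 4.4 and boundedness of $\varphi$,
$$\Theta_d\le S(q)+Ct-\delta(p,I)+o(1).$$
For a large fixed $L$ and large $d$, a maximizer therefore has $t>0$ and $(p,I)<L$.

Gaussian integration by parts gives
$$\partial_{c_j}F_{d,d}=d^{3/4}4^{-j}c_j(1-\mathbb E\langle K_j\rangle)\in[0,\,4d^{3/4}4^{-j}].$$
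Comparing with the derivative of the penalty shows that $c_j\in[3/2,7/4]$ at the maximizer. Maximality then gives $\Delta_j\le16d^{1/2}$. So Lemma 4.3 applies at the maximizers and provides an invariant path $\tilde q$.

The left derivative of $\Theta_d$ in $t$ is nonnegative. The derivative of $d^{-1}F_{d,d}$ in $t$ is $\mathbb E\log\langle e^{\varphi(X',\xi')}\rangle$. In the limit,
$$\mathcal F_\varphi(\tilde q)\ge\mathcal F_\varphi(\mathcal Pq)+\varepsilon.\tag{6}$$

For an invariant $k$-step path $p'$, the right derivative of $\Theta_d$ in direction $p'$ is nonpositive. That of $d^{-1}F_{d,d}$ is $-\frac12\mathbb E\langle\operatorname{tr}(p'_{\tau\wedge\tau'}R)\rangle$. Hence
$$\tfrac12(p',\mathcal Pq-\tilde q)\le\delta(p',I).\tag{7}$$

Apply Lemma 4.2 to $\mathcal Pq$ and $\tilde q^{[k]}$. Both are invariant, so $\hat p$ may be replaced by $\mathcal P\hat p$. By (7),
$$
\mathcal F_\varphi(\tilde q^{[k]})-\mathcal F_\varphi(\mathcal Pq)=\tfrac12(\mathcal P\hat p,\mathcal Pq-\tilde q)\le\delta\|\nabla\varphi\|_\infty^2 .
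$$
Together with (4) and the Lipschitz bound, this gives $\mathcal F_\varphi(\tilde q)<\mathcal F_\varphi(\mathcal Pq)+\varepsilon$, contradicting (6). ∎

### 4.4 A lower bound on the free energy

Define
$$
\mathcal V(p)=\inf_q\big\{\alpha\mathcal F_\varphi(q)+S(q)-\tfrac12(p,q)\big\},\tag{8}
$$
where $q$ ranges over all step paths with $q\prec I$. This definition does not involve $\Pi$.

**Proposition 4.6.** *For every invariant step path $p$, we have $\liminf_df_d(p)\ge\mathcal V(p)$.*

*Proof.* By rotation invariance, deleting a coordinate amounts to imposing a random constraint $X'(w)=0$. We smooth this constraint with the function $\kappa(e)=r^{-M}\exp(-|e|^2/2r^2)$, where $r\in(0,1)$. We omit the arguments $(\alpha,p,c)$. Constants $C$ do not depend on $r$, and errors are uniform in $c\in[1,2]^{\mathbb N}$.

*Removing a dimension.* Use the decomposition in Lemma 4.1(c). The map $w'\mapsto w^0$ preserves overlaps, so $H(w^0,\tau)$ is a Hamiltonian for $F_{d,d-1}$. Let $\langle\cdot\rangle_0$ be its Gibbs average. Let $\tilde{\mathbb E}$ average $e$ under its law reweighted by $\kappa$. Jensen's inequality gives
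$$
F_{d,d}+\mathbb E\log\langle\kappa(w_d)\rangle\ge F_{d,d-1}+\log\mathbb E\kappa(e)+\tilde{\mathbb E}\,\mathbb E\langle H(w,\tau)-H(w^0,\tau)\rangle_0 .\tag{9}
$$

We have $\|A_e-I\|\le\min(1,|e|^2/d)$ and $X_i(w)=A_eX_i(w^0)+B_{i,d}\,e/\sqrt d$. Expand $\varphi$ to second order around $X_i(w^0)$. The term linear in $e$ cancels, because the law of $e$ is symmetric. The rest is at most
$$C\,\frac{|e|^2}d\big(1+|X_i(w^0)|^2+\|B_{i,d}\|^2\big)$$
in absolute value. By (3), the sum over samples has expectation at most $C|e|^2$.

The Gaussian part of $H$ has a covariance that is $Cd$-Lipschitz in the overlap. Moreover, $R(w,\tilde w^0)=A_eR(w^0,\tilde w^0)$ whenever $\tilde w^0$ has last coordinate zero. Gaussian integration by parts therefore bounds its contribution to (9) by $C|e|^2$ as well.

By Lemma 4.1(b), $\mathbb E\kappa(e)\to(1+r^2)^{-M/2}$ and $\tilde{\mathbb E}|e|^2\to Mr^2/(1+r^2)$. The law of $H$ is $\mathcal U_d$-invariant, so the same lemma lets us replace $w_d$ by $TX'(w)$ on the left of (9). Since $T\to I$, we obtain for each $\delta>0$
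$$F_{d,d}-F_{d,d-1}\ge-\mathbb E\log\langle\kappa(X')+\delta\rangle-Cr^2-o(1).$$

*Adding samples.* Increasing $N$ from $d$ to $d+1$ adds a Poisson number of samples and an independent field. It changes the variance of the perturbation by $o(1)$. Hence
$$F_{d+1,d}-F_{d,d-1}\ge I_d(c)-Cr^2-o(1),$$
where
$$
I_d(c)=\mathbb E\log\Big\langle\exp\Big(\sum_{i\le\operatorname{Poi}(\alpha)}\varphi(X_i',\xi_i')+Y_p'-\tfrac12\operatorname{tr}p_k\Big)\Big\rangle-\mathbb E\log\langle\kappa(X')+\delta\rangle .
$$
The function $I_d$ is bounded uniformly in $d$ and $c$. Average over independent uniform $c_j\in[1,2]$ and sum over $d$. The left side telescopes, giving
$$\liminf_df_d(p)\ge\liminf_d\mathbb E_cI_d(c)-Cr^2.$$

*Passing to the limit.* Since $|\partial_{c_j}F_{d,d}|\le Cd^{3/4}$, integrating the second difference over $c_j$ gives $\mathbb E_c\Delta_j\le Cd^{1/2}$. With probability tending to one over $c$, we thus have $\Delta_j\le d^{9/16}$ for all $j\le\log d$. Choose such a $c$ with $I_d(c)\le\mathbb E_cI_d+o(1)$.

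Apply Lemma 4.3 along a sequence realizing the lower limit. It yields a path $q$ with
$$
\liminf_df_d(p)\ge\alpha\mathcal F_\varphi(q)-\tfrac12(p,q)-\mathcal F_{\log(\kappa+\delta)}(q)-Cr^2 .\tag{10}
$$
At an arbitrarily small cost, we may take $q$ to be a step path.

As $\delta\to0$, the function $\mathcal F_{\log(\kappa+\delta)}$ tends to $\mathcal F_{\log\kappa}$ uniformly over step paths. Indeed, let $\Xi$ be the average of $-\log\kappa$ over $\nu$ and $z$. It is bounded in $L^2$ in terms of $r$ alone, and by Jensen's inequality the difference is at most $\mathbb E\log(1+\delta e^\Xi)$.

Finally, for $Z\sim N(0,\Sigma)$,
$$
\frac1\zeta\log\mathbb E\,e^{-\frac\zeta2(h+Z)^\top D^{-1}(h+Z)}=-\frac1{2\zeta}\log\frac{\det(D+\zeta\Sigma)}{\det D}-\frac12h^\top(D+\zeta\Sigma)^{-1}h .
$$
Iterating this identity in (C1) gives
$$-\mathcal F_{\log\kappa}(q)=S\big(q/(1+r^2)\big)+\tfrac M2\log(1+r^2).$$
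Replacing $q$ by $q/(1+r^2)$ in the other terms of (10) costs $Cr^2$. Letting $\delta\to0$ and then $r\to0$ proves the claim. ∎

### 4.5 Removing the twist

For trivial $\Pi$, the two bounds agree. To make them agree in general, we show that (8) has nearly invariant near-minimizers.

**Theorem 4.7.** *Let $\varphi$ be a $\Pi$-invariant potential, and let $n/d\to\alpha$. Then*
$$
\lim_d\frac1d\,\mathbb E\log\int\exp\sum_{i\le n}\varphi(X_i(w),\xi_i)\,d\mu_d(w)=\inf_q\{\alpha\mathcal F_\varphi(q)+S(q)\}.
$$
*Moreover, $n^{-1}\max_{w\in\Omega_d}\sum_{i\le n}\varphi(X_i(w),\xi_i)$ converges in probability to a constant. Both limits are the same as for the trivial representation on $\mathbb R^M$.*

*Proof.* Propositions 4.5 and 4.6 show that the untwisted free energy converges to $\mathcal V(p)$ for every step path $p$. Restrict $\mathcal V$ to $k$-step paths. It is concave, being an infimum of affine functions.

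Write $p_l-p_{l-1}=b_l^2$, with $b_l$ symmetric and $p_{-1}=0$. In the untwisted model, $Y_p$ can be realized as a linear function of $(b_l)$. So $\mathcal V(p)+\frac12\operatorname{tr}p_k$ is a limit of convex functions of $(b_l)$, and is convex in these variables.

Consider $p^*_l=\delta\zeta_{l+1}I$, near which $(b_l)\mapsto p$ is a diffeomorphism. Each supergradient of $\mathcal V$ at $p^*$ gives a smooth function touching this convex function from above. The gradient of such a function must equal every subgradient of the convex function. Hence the supergradient at $p^*$ is unique.

Conjugating paths by $\Pi(g)$ preserves $S$. It also preserves $\mathcal F_\varphi$, because $\varphi$ is $\Pi$-invariant. It therefore preserves $\mathcal V$ and fixes $p^*$. The unique supergradient is consequently invariant.

Let $q^j$ be a minimizing sequence for $\mathcal V(p^*)$. For all $k$-step paths $p$,
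$$\mathcal V(p)\le\mathcal V(p^*)-\tfrac12\big(p-p^*,(q^j)^{[k]}\big)+o(1).$$
Every limit point of $-\frac12(q^j)^{[k]}$ is thus a supergradient, and so is invariant. By (4),
$$\|q^j-\mathcal Pq^j\|_1\le 2M/(k+1)+o(1).$$
Now apply Proposition 4.5 to the twisted model, with $p^0=0$ and $q=q^j$. Using Lemma 4.2, we get
$$\limsup_df_d(0)\le\mathcal V(p^*)+C\delta+C/k\le\mathcal V(0)+C\delta+C/k.$$
Together with Proposition 4.6, this gives $f_d(0)\to\mathcal V(0)$. Replacing the Poisson number of samples by $n$ changes the normalized free energy by $o(1)$.

For the maximum, cover $\Omega_d$ by $(C/\eta)^{Md}$ balls of radius $\eta\sqrt d$ centered in $\Omega_d$. By transitivity, every such ball has measure at least $(\eta/C)^{Md}$. By (3), the Hamiltonian varies on these balls by at most $C\eta d$ in expectation. The expected maximum divided by $d$ is therefore within
$$C\eta+M\beta^{-1}\log(C/\eta)$$
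of $\beta^{-1}$ times the normalized free energy of $\beta\varphi$. Let $d\to\infty$, then $\beta\to\infty$, then $\eta\to0$. Finally, changing one sample changes the maximum by at most $2\|\varphi\|_\infty$, so its variance is $O(n)$. ∎

### 4.6 Main theoretical result

We return to networks, under the assumptions of Section 3:

- The group is finite and acts freely on the coordinates of a standard Gaussian background.
- Depth and hidden widths are fixed, and $n/d\to\alpha\in(0,\infty)$.
- The loss satisfies (1), and the weight decay is positive.

Below, $o(1)$ denotes convergence to zero in probability.

**Theorem 4.8.** *Fix a hidden representation and a radius $r$. Uniformly over the orbit shapes $\mathsf s$ of parameters of norm at most $r$,*
$$
\min_{\theta\text{ with orbit shape }\mathsf s}L^{\rm aug}(\theta)=\min_{(\theta_g)\text{ with shape }\mathsf s}\ \frac1{|G|}\sum_{g\in G}L^{\rm iid}(\theta_g)+o(1).\tag{11}
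$$
*Both sides converge uniformly, in probability, to a continuous deterministic function of $\mathsf s$.*

On the right, the matrices $W_g$ are not required to be transforms of one another. Only their inner products are prescribed.

*Proof.* Take $\mathbb R^M=(\mathbb R^m)^G$ with $(\Pi(g')h)_g=h_{gg'}$. Let $W_{j,g}$ denote the columns of $W$, and set $w_j=\sqrt{d|G|}\,(W_{j,g})_{g\in G}$. Then
$$
X(w)_g=\sum_{j,g'}W_{j,gg'}z_{j,g'}=W\rho(g)z,\qquad R(w,w)_{g,g'}=W\rho(g)\rho(g')^\top W^\top .
$$
By (2) and Lemma 4.1(a), orbit shapes correspond bijectively to pairs $(v,\mathbf Q)$ with $\mathbf Q\in\mathcal A$ positive semidefinite. The vectors of the shape are $\bar g^{-1}v$, and its matrices are $\pi(g)^{-1}\mathbf Q_{g,g'}\pi(g')$. The weight decay is determined by the shape and is equal on both sides of (11). Define
$$\varphi(h,\xi)=-\frac1{|G|}\sum_g\ell\big((\mathbf Q^{1/2}h)_g,v;g\xi\big).$$
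Apart from weight decay, the left side of (11) is minus the normalized maximum in Theorem 4.7, with twist $\Pi$. Since $\varphi(\Pi(g)h,\xi)=\varphi(h,g^{-1}\xi)$, the function $\varphi$ is $\Pi$-invariant.

For a tuple on the right, put $\tilde W_g=\pi(g)W_g$. The constraint on the matrices becomes $\tilde W_g\tilde W_{g'}^\top=\mathbf Q_{g,g'}$. By (2),
$$\ell(W_gz,\bar g^{-1}v;\xi)=\ell(\tilde W_gz,v;g\xi).$$
The right side is therefore given by the same $\varphi$ with trivial twist, in dimension $d|G|$ and with $n|G|$ samples. The ratio of samples to dimension again tends to $\alpha$.

To turn $\varphi$ into a potential, multiply it by $1_{\{|u|\le L\}}$ and by a smooth radial cutoff at $|h|=L$. Then convolve in $h$ with a radial mollifier. These operations preserve $\Pi$-invariance. By (1), the truncation changes the normalized objective by at most
$$\frac Cn\sum_i(1+|X_i(w)|+|u_i|)\,1_{\{|X_i(w)|>L\text{ or }|u_i|>L\}}.$$
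By (3) and $\mathbb E|u|^2<\infty$, this is at most $C/L$ for all $w$, with probability tending to one. The mollification error is uniformly as small as we wish. Theorem 4.7 now proves the claim for each fixed shape.

By (1) and (3), both sides are $C$-Lipschitz in $(v,\mathbf Q^{1/2})$ on bounded sets, with probability tending to one. A finite net gives uniformity and continuity. ∎

Applied to the trivial group, the theorem shows that
$$\Phi(v,Q)=\lim_d\ \min\{L^{\rm iid}(W,v):WW^\top=Q\}$$
exists locally uniformly. This is a continuous, coercive function of finitely many variables.

**Theorem 4.9.** *The following hold uniformly over bounded sets of summaries.*

*(a) Every $\theta$ with summary $(v,Q)$ satisfies $L^{\rm aug}(\theta)\ge\Phi(v,Q)-o(1)$.*

*(b) If $(v,Q)$ is symmetric, some $\theta\in\mathcal E$ with this summary satisfies $L^{\rm aug}(\theta)=\Phi(v,Q)+o(1)$.*

*Consequently, if $\Phi$ has a symmetric minimizer, then*
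$$
\min_{\theta\in\mathcal E}L^{\rm aug}(\theta)=\min_\theta L^{\rm aug}(\theta)+o(1)=\min_\theta L^{\rm iid}(\theta)+o(1).\tag{12}
$$
*A symmetric minimizer exists in each of the following cases.*

*(i) The group acts trivially on the signal, as for random labels, and the hidden representation is trivial.*

*(ii) The minimizers of $\Phi$ form a single free $\Gamma$-orbit. In this case each minimizer is symmetric for exactly one hidden representation.*

*Proof.* The function $\Phi$ is invariant under $\Gamma$ and under the input action of $G$, because the law of the process $L^{\rm iid}$ is. Every term on the right of (11) is therefore at least $\Phi(v,Q)-o(1)$. This proves (a).

For (b), let $W_{j,g}$ be the $j$-th column of $|G|^{-1/2}\pi(g)Q^{1/2}$ for $j\le m$, and zero otherwise. Then $(W,v)\in\mathcal E$ and $WW^\top=Q$. In its orbit shape, all vectors equal $v$ and all matrices equal $Q$.

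A tuple has this shape exactly when its members coincide and have summary $(v,Q)$. The left side of (11) is therefore a minimum over equivariant networks, and the right side tends to $\Phi(v,Q)$. Weight decay confines all near-minimizers to a fixed ball with probability tending to one, so (12) follows.

In case (i), every summary is symmetric. In case (ii), let $\mathsf t$ be a minimizer. Then $g\cdot\mathsf t$ is also a minimizer, so a unique $\gamma(g)\in\Gamma$ satisfies $\gamma(g)(g\cdot\mathsf t)=\mathsf t$. Since the two actions commute, uniqueness makes $\gamma$ a homomorphism. ∎

Thus any bounded network with a symmetric summary can be replaced by an exactly equivariant one, of the same widths, with the same test loss and asymptotically no larger training loss. This holds however far the original network is from $\mathcal E$.

Condition (ii) says that training on independent data identifies the summary up to a relabeling of hidden units, and that the summary distinguishes the units. It is remarked in [1] that the minimum reached in training selects the hidden representation. Under (ii), the representation at the global optimum is determined by $\Phi$, up to relabeling.

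### 4.7 Consequences for weight averaging

The analysis in [1] requires training to end near $\mathcal E$. Theorem 4.8 shows when a low loss forces this. A *$\delta$-minimizer* is a point whose loss is within $\delta$ of the minimum.

Call $L^{\rm iid}$ *rigid* if for every $\varepsilon>0$ there is $\delta>0$ with the following property. With probability tending to one, any two $\delta$-minimizers of $L^{\rm iid}$ are within distance $\varepsilon$ after a permutation of hidden units.

**Corollary 4.10.** *Assume (ii). Let $(v_*,Q_*)$ minimize $\Phi$, and let $\mathcal E$ belong to the hidden representation that it selects.*

*(a) If $L^{\rm iid}$ is rigid, then for every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, every $\delta$-minimizer of $L^{\rm aug}$ is within $\varepsilon$ of $\mathcal E$ after a permutation of hidden units.*

*(b) Let $q\neq Q_*$ be a fixed matrix commuting with $\pi$, with $0\preceq q\preceq Q_*$. Suppose that $L^{\rm iid}$ has $o(1)$-minimizers $(W_g,v_*)$, $g\in G$, with $W_gW_g^\top=Q_*$ and $W_gW_{g'}^\top=q$ for $g\ne g'$. Then $L^{\rm aug}$ has $o(1)$-minimizers in $\mathcal E$, and also at squared distance $(1-1/|G|)\operatorname{tr}(Q_*-q)$ from $\mathcal E$.*

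*Proof.* For (a), let $\theta$ be a $\delta$-minimizer of $L^{\rm aug}$. By Theorem 4.9, its summary nearly minimizes $\Phi$. After a permutation, and for small $\delta$, it is as close to $(v_*,Q_*)$ as we wish.

By (11) and (12), some tuple $(\theta_g)$ with the orbit shape of $\theta$ consists of $(|G|\delta+o(1))$-minimizers of $L^{\rm iid}$. Rigidity makes its members close up to permutations. Their summaries are all close to $(v_*,Q_*)$, which no nontrivial permutation fixes. So those permutations are trivial.

Mutual distances are determined by the shape. Hence $\max_g\|\theta-\bar g\theta\|$ is small, and this quantity bounds the distance to $\mathcal E$.

For (b), conjugating the blocks of the given shape by $\pi$ gives a positive semidefinite matrix in $\mathcal A$. The shape is therefore an orbit shape, and (11) provides an $o(1)$-minimizer $\theta$ with it. Its squared distance from $\mathcal E$ is
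$$\|\theta\|^2-\Big\|\frac1{|G|}\sum_g\bar g\theta\Big\|^2=\Big(1-\frac1{|G|}\Big)\operatorname{tr}(Q_*-q).$$
The equivariant near-minimizer comes from (12). ∎

**Remark 4.11.** A shape determines the joint law of the test predictions of all linear combinations of its members. The test value of the equivariance loss $L_{\rm eq}$ of [1] is therefore the disagreement within the corresponding tuple in (11).

Likewise, a run that spends equal time at the points of an orbit has SWA weights $|G|^{-1}\sum_g\bar g\theta$. These weights have exactly the test loss of $|G|^{-1}\sum_g\theta_g$. When (12) holds and $\theta$ is a near-minimizer, averaging across its orbit thus has the same effect as averaging the corresponding near-minimizers on independent data.

## 5 Conclusion

We compared augmented and equivariant training at the global optimum of a non-convex loss. In the proportional limit, the parameters that equivariance removes give no advantage once a finite-dimensional summary is symmetric. Whether non-equivariant minima coexist with equivariant ones is decided by the geometry of the minimizers on independent data.

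The results are asymptotic and concern minimizers. They do not show that SGD finds them. Condition (ii) and rigidity are hypotheses on the learning problem, and if $\Phi$ has no symmetric minimizer, we do not know whether the bound in Theorem 4.9(a) is attained. The proof also uses the isotropy of the background and the fixed width of the network. Correlated inputs, growing widths and continuous groups remain open.

## Appendix A: Proof of Lemma 4.3

Let $\mathcal Z$ be the partition function. Then $\operatorname{Var}\log\mathcal Z\le Cd$. Indeed, (C2) bounds the variance given the samples and the root marks. Each sample changes the conditional mean by at most $2\|\varphi\|_\infty$. The Gaussian root marks have variance $O(d)$, so the Gaussian Poincaré inequality bounds their contribution.

Fix $j$. Let $\mathcal Z_\pm$ be the partition functions with $c_j$ replaced by $c_j\pm d^{-1/8}$. Put $s=2^{-j}d^{1/4}$, and define $a$ by $2sa=\mathbb E\log\mathcal Z_+-\mathbb E\log\mathcal Z_-$. Since $\langle e^{\pm sH_j}\rangle=\mathcal Z_\pm/\mathcal Z$, Jensen's inequality gives
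$$s\langle|H_j-a|\rangle\le\log2+\max_\pm\{\log\mathcal Z_\pm-\log\mathcal Z\mp sa\}.$$
The right side has expectation at most $\Delta_j/2+C\sqrt d$. Therefore
$$\mathbb E\big\langle|H_j-\mathbb E\langle H_j\rangle|\big\rangle=o(d^{3/8}).\tag{13}$$

Pass to a subsequence along which the overlap array $(\mathbf R_{ab})$ of independent Gibbs samples converges in law. Let $f$ be a bounded continuous function of the overlaps of the first $J$ samples, and let $H_j^1$ denote $H_j$ at the first sample. Gaussian integration by parts gives
$$
\mathbb E\langle fH_j^1\rangle=2^{-j}c_jd^{3/8}\,\mathbb E\Big\langle f\Big(\sum_{b\le J}K_j(\mathbf R_{1b})-JK_j(\mathbf R_{1,J+1})\Big)\Big\rangle .
$$
Compare this with the case $f=1$, and use (13) and $K_j(I)=1$. The limit array satisfies
$$
J\,\mathbb E[f\chi(\mathbf R_{1,J+1})]=\mathbb Ef\;\mathbb E\chi(\mathbf R_{12})+\sum_{b=2}^J\mathbb E[f\chi(\mathbf R_{1b})]\tag{14}
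$$
for $\chi=K_j$. Together with the constants, the $K_j$ span all polynomials invariant under transposition. So these Ghirlanda–Guerra identities hold for every continuous $\chi$ with $\chi(\mathbf R)=\chi(\mathbf R^\top)$.

We now use the following published results. If a weakly exchangeable Gram array of matrices with constant diagonal satisfies (14), then its entries are positive semidefinite and are a nondecreasing Lipschitz function of their trace [17]. The array of traces is ultrametric [16]. Its off-diagonal law is determined by the law of one entry, and is the weak limit of Ruelle cascade arrays whose one-entry laws converge to that law [15, Chapter 2].

Thus, for $a\ne b$, the limit array has the form $\mathbf R_{ab}=\mathbf q(U_{ab})$. Here $\mathbf q$ is nondecreasing, and $(U_{ab})$ is the cascade array with uniformly distributed entries. By (C2), the last block of $\mathbf q$ equals $l/k$ on $[\zeta_l,\zeta_{l+1})$. Its first block is an invariant path $q\preceq I$. This proves the first limit in the lemma.

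The second expression is a continuous function of the law of the overlap array. To see this, truncate $Y'_{p'}$, which has bounded variance, and approximate the logarithm uniformly by polynomials. Each resulting moment is the expectation of a bounded continuous function of finitely many overlaps, as in [15, Theorem 1.3].

We may therefore evaluate the expression on cascades with step paths and pass to the limit. There it is additive by (C1). Each sample contributes $\mathcal F_\psi(q)$. The field has variance $\operatorname{tr}p'_k$ and covariance path $\operatorname{tr}(p'q)$, so it contributes $\frac12\operatorname{tr}p'_k-\frac12(p',q)$. ∎

## Appendix B: Proof of Lemma 4.4

For a positive definite matrix $\Lambda$, define
$$
\mathcal J(\Lambda)=\tfrac12\operatorname{tr}(\Lambda-I)+\mathbb E\log\sum_\tau\nu_\tau\int_{\mathbb R^M}e^{-z^\top\Lambda z/2+z\cdot Z^p_\tau}\frac{dz}{(2\pi)^{M/2}} .
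$$
We first show that
$$\limsup_d d^{-1}F_{d,d}(0,p,0)\le\mathcal J(\Lambda)-\tfrac12\operatorname{tr}p_k.\tag{15}$$
The function $\mathcal J$ is convex by Hölder's inequality. It is invariant under conjugation by $\Pi(g)$, because $p$ is invariant. Hence $\mathcal J(\mathcal P\Lambda)\le\mathcal J(\Lambda)$, and we may assume $\Lambda\in\mathcal A$.

Realize $\sqrt d\,Y_p(w,\tau)$ as $\sum_jw_j\cdot Z^p_{\tau,j}$, with independent copies of $Z^p$. Let $z\in(\mathbb R^M)^d$ be standard Gaussian. Additivity in (C1) gives
$$
d\,\mathcal J(\Lambda)=\mathbb E\log\sum_\tau\nu_\tau\,\mathbb E_z\exp\Big(\sqrt d\,Y_p(z,\tau)-\frac d2\operatorname{tr}\big[(\Lambda-I)(R(z,z)-I)\big]\Big).
$$
By Lemma 4.1(a), $z=Aw$, where $A=R(z,z)^{1/2}$ and $w\sim\mu_d$ are independent. Restrict $\mathbb E_z$ to $\|A-I\|\le\eta$, an event of probability tending to one, and apply Jensen's inequality in $A$. The trace term is $O(\eta d)$, and replacing $Aw$ by $w$ changes the covariance of the field by $O(\eta d)$. Letting $\eta\to0$ proves (15).

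Now choose
$$\Lambda_1=D_1^{-1},\qquad\Lambda_{l+1}=\Lambda_l+\zeta_l(p_l-p_{l-1}),\qquad\Lambda=\Lambda_{k+1}.$$
All sums below run over $l=1,\dots,k$. Gaussian integration in (C1) gives
$$
2\mathcal J(\Lambda)=\operatorname{tr}\Lambda-M-\log\det\Lambda+\sum_l\frac1{\zeta_l}\log\frac{\det\Lambda_{l+1}}{\det\Lambda_l}+\operatorname{tr}(D_1p_0).
$$
Put $b_l=\log\det(\Lambda_lD_l)$, so that $b_1=0$. Subtracting (5),
$$
2\mathcal J(\Lambda)-2S(q)=\operatorname{tr}(\Lambda+D_1p_0-\Lambda_1q_0)-M-b_{k+1}+\sum_l\frac{b_{l+1}-b_l}{\zeta_l}.
$$
The coefficient of $b_{l+1}$ is $\zeta_l^{-1}-\zeta_{l+1}^{-1}\ge0$. We therefore get an upper bound by replacing $b_l$ with $a_l=\operatorname{tr}(\Lambda_lD_l)-M$, since $a_l\ge b_l$ and $a_1=0$. These numbers satisfy
$$
\frac{a_{l+1}-a_l}{\zeta_l}=\operatorname{tr}\big[(p_l-p_{l-1})D_{l+1}-\Lambda_l(q_l-q_{l-1})\big],\qquad\operatorname{tr}\Lambda-M-a_{k+1}=\operatorname{tr}(\Lambda q_k).
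$$
Summation by parts gives
$$
\operatorname{tr}\Big[D_1p_0+\sum_l(p_l-p_{l-1})D_{l+1}\Big]=\operatorname{tr}\Big[p_k(I-q_k)+\sum_l\zeta_lp_{l-1}(q_l-q_{l-1})\Big],
$$
$$
\operatorname{tr}\Big[\Lambda_1q_0+\sum_l\Lambda_l(q_l-q_{l-1})\Big]=\operatorname{tr}\Big[\Lambda q_k-\sum_l\zeta_l(p_l-p_{l-1})q_l\Big].
$$
Combining these identities,
$$
2\mathcal J(\Lambda)-2S(q)\le\operatorname{tr}\Big[p_k(I-q_k)+\sum_l\zeta_l(p_lq_l-p_{l-1}q_{l-1})\Big]=\operatorname{tr}p_k-(p,q).
$$
With (15), this proves the bound for each $p$. Gaussian interpolation shows that $d^{-1}F_{d,d}$ is Lipschitz in $p$, uniformly in $d$. The bound is therefore uniform on bounded sets. ∎
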